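# Dynamic Optimization with Complementary Capital Goods: Turnpike Theorems for Non-Convex, Non-Smooth Technologies

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

With a single capital good, the long-run behavior of optimal programs can be described without convexity. Dechert and Nishimura (1983) did this for S-shaped production functions. Mitra and Ray (1984) showed that neither the shape nor the smoothness of the technology matters. In their model optimal programs approach the set of stationary optimal stocks, and they converge to a single such stock if utility is strictly concave. Kamihigashi and Roy (2007) carried the theory to discontinuous technologies. These arguments combine the complementarity of present and future capital with the fact that any two stocks can be ranked.

With several capital goods, stocks cannot always be ranked, and the classical turnpike theorems rely on curvature instead. (See Scheinkman (1976), Cass and Shell (1976), Brock and Scheinkman (1976) and the survey by McKenzie (1986).) Complementarity still yields monotone optimal policies, as Hopenhayn and Prescott (1992) and Amir (1996) showed by the methods of Topkis (1978). But a monotone map of several variables can have attracting cycles. Indeed, Boldrin and Montrucchio (1995) concluded that in higher dimensions supermodularity says little about asymptotic behavior.

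This paper shows that complementarity does yield a turnpike theory for any number of goods, once its strength is compared with the discount factor. Concavity and differentiability are not assumed.

Our hypotheses are easiest to describe in a special case. Let the stocks lie in a compact box, and let the utility of moving from $x$ to $y$ be

$$u(x,y)=u_0(x,y)+F(x)+H(y).$$

Here $F$ and $H$ are any continuous supermodular functions. They may include an arbitrary continuous function of each separate stock. The function $u_0$ is smooth and supermodular, with

$$0\le\alpha\le \frac{\partial^2u_0}{\partial x^i\partial y^j}\le\beta\quad\text{for all } i,j,\qquad \frac{\partial^2u_0}{\partial x^i\partial x^j}\ge\gamma\ge0\quad\text{for } i\ne j,$$

where $\beta>0$. The critical discount factor is

$$\tau=\frac{\beta-\alpha}{\beta+\alpha+\gamma}.$$

It does not depend on $F$, on $H$, or on the number of goods. For instance, if $\beta\le10\alpha$, then $\tau\le 9/11$ however irregular $F$ and $H$ may be.

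There are three groups of results. In the first two, every transition between admissible stocks is feasible, possibly at great cost.

(a) *Ordering.* If the discount factor $\delta$ exceeds $\tau$, the extent to which two optimal programs cross or fail to be ranked, as measured in (3.1), vanishes at the rate $(\tau/\delta)^t$. This holds for all initial stocks (Theorem 3.1). The stationary optimal stocks are then totally ordered. When also $\gamma>0$, total capital determines its own composition up to a geometrically small error.

(b) *Stability.* If $\delta>\tau$, every optimal program approaches the set of stationary optimal stocks. If in addition each good is strictly complementary with its own future stock, the program converges to one stationary optimal stock (Theorems 5.1 and 5.2). The threshold is exact for the class: for every $\alpha<\beta$, every $\gamma$ and every $\delta\le\tau$, some economy with these bounds has an optimal cycle that stays away from all stationary optimal stocks (Proposition 5.1).

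(c) *Arbitrary feasible sets.* Let the feasible transitions form any compact set, which need not be convex or a lattice. Suppose that $\tau<1$, that each good is strictly complementary with its own future stock, and that the golden rules are interior. Then, for all $\delta$ near one, every optimal program from a stock that can reach a golden rule converges to a stationary optimal stock (Theorem 6.1). There may be infinitely many golden rules. In this result the required discount factor depends on the economy and on the time needed to reach a golden rule, and $u$ must satisfy our hypotheses on the whole box.

The closest earlier stability results are those of Boldrin and Montrucchio (1988, 1995). Their additive acyclicity condition requires that no cycle yield more utility than standing still at each of its points. For $u_0(x,y)=xAy$ this forces $A$ to be symmetric and positive semidefinite, whereas we allow every positive matrix. Among other related work, Mitra and Nishimura (2005) study a two-dimensional system generated by intertemporal complementarity. Mitra (1992) treats the existence of a stationary optimal stock in a non-convex multisector model. Grüne and Krügel (2021) obtain local turnpike results for non-convex problems by assuming a local dissipativity inequality.

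Our method follows the plan of the value-loss arguments of the convex theory, with the join and meet of two programs in place of their average. The new step is Lemma 3.2, which bounds the supermodularity of the value function from *above*. For $u_0=xAy$, the resulting threshold is the contraction coefficient of $A$ found by Birkhoff (1957). That coefficient is known to make cooperative systems look one-dimensional (see Sontag (2026)). Here, however, the optimal policy may be discontinuous and many-valued, so it cannot be linearized.

## 2. The Model

### 2a. Feasible Sets

There are $n\ge2$ capital goods. Stocks lie in $X=X_1\times\dots\times X_n$, where each $X_i\subset\mathbb R$ is non-empty and compact. Indivisible goods are thus allowed.

Superscripts denote coordinates. We write $x\vee x'$ and $x\wedge x'$ for the coordinatewise maximum and minimum, and put $x^+=x\vee0$. The maximum norm is $\|x\|$, and $d$ is the associated distance. Let

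$$\kappa(x)=\sum_ix^i,\qquad L=\sum_i(\max X_i-\min X_i).$$

A set is a *chain* if any two of its points satisfy $x\le x'$ or $x'\le x$.

The technology is a compact set $\Omega\subset X\times X$ of *feasible transitions*, such that each $x\in X$ has some $y$ with $(x,y)\in\Omega$. It is *unrestricted* if $\Omega=X\times X$. A *feasible program* from $s$ is a sequence $\langle x_t\rangle$ with $x_0=s$ and $(x_t,x_{t+1})\in\Omega$ for $t\ge0$.

### 2b. Preferences

Preferences are given by a discount factor $\delta\in(0,1)$ and a reduced-form utility function $u:X\times X\to\mathbb R$. A function $v$ is *supermodular* if $v(z\vee z')+v(z\wedge z')\ge v(z)+v(z')$ for all $z,z'$. For a matrix $A$ we write $xAy=\sum_{i,j}x^ia_{ij}y^j$. The following assumptions are maintained throughout.

(U.1) *$u$ is continuous.*

(U.2) *There are a non-negative matrix $A=(a_{ij})$ and a symmetric non-negative matrix $\Gamma=(\gamma_{ij})$ with zero diagonal such that $u(x,y)-xAy-\frac12x\Gamma x$ is supermodular on $X\times X$.*

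(U.3) *There is a matrix $B=(b_{ij})$, with $b_{ij}>0$ and $b_{ij}\ge a_{ij}$, such that for $x\le x'$ and $y\le y'$,*

$$u(x',y')-u(x',y)-u(x,y')+u(x,y)\le(x'-x)B(y'-y).\tag{2.1}$$

By (U.2), the left side of (2.1) is at least $(x'-x)A(y'-y)$. We denote the largest and smallest entries of $B$ by $\bar b$ and $\underline b$. The assumptions continue to hold, with the same matrices, when continuous supermodular functions $F(x)$ and $H(y)$ are added to $u$.

A feasible program from $s$ is *optimal* if it maximizes $\sum_{t\ge0}\delta^tu(x_t,x_{t+1})$. The maximum exists by compactness and is denoted by $V(s)$. The function $V$ is bounded, and

$$V(x)\ge u(x,y)+\delta V(y)\quad\text{for }(x,y)\in\Omega.\tag{2.2}$$

A feasible transition is *optimal* if equality holds in (2.2). By the Principle of Optimality, a program is optimal exactly when all its transitions are. A stock $z$ is a *stationary optimal stock* if $(z,z)$ is an optimal transition. The set of these stocks is denoted by $G$.

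### 2c. The Critical Discount Factor

Taking minima over all $i\ne j$ and $k\ne l$, define

$$\sigma=\min\left(\frac{a_{il}a_{jk}}{b_{ik}b_{jl}}\right)^{1/2},\qquad \rho=\min\left(\frac{\gamma_{ij}\gamma_{kl}}{b_{ik}b_{jl}}\right)^{1/2},\qquad \tau=\frac{1-\sigma}{1+\sigma+\rho}.\tag{2.3}$$

The first ratio, multiplied by the same ratio with $k$ and $l$ interchanged, is at most one. So $\sigma\le1$ and $0\le\tau\le1$. If $\sigma>0$, all entries of $A$ are positive. If $\rho>0$, all off-diagonal entries of $\Gamma$ are positive. Consequently,

$$\tau<1\quad\text{implies}\quad a_{ij}+\gamma_{ij}>0\ \text{ for all } i\neq j.\tag{2.4}$$

With constant entries $\alpha,\beta,\gamma$ we get $\sigma=\alpha/\beta$ and $\rho=\gamma/\beta$, which gives the formula in the Introduction.

**Example 2.1:** Let

$$u(x,y)=F(x)-\sum_j\Big[c_j(y^j)-y^j\sum_ia_{ij}x^i\Big].$$

Output $F$ is continuous and supermodular, and the cost functions $c_j$ are merely continuous. The numbers $a_{ij}>0$ measure how far stock $i$ lowers the cost of providing good $j$. We may take $B=A$ and $\Gamma=0$. Then $\tau=(1-\sigma)/(1+\sigma)$, which is Birkhoff's coefficient for $A$.

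**Example 2.2:** This is a many-good version of the model of Mitra and Ray. Let $X$ be a box, and let the output of good $j$ be $f_j(x)=\prod_iq_i(x^i)^{e_{ij}}$. The exponents are positive, with no restriction on returns to scale. Each $q_i$ is positive and increasing, with difference quotients bounded above and away from zero. Assume $f_j\ge\min X_j$ on $X$, and put

$$\Omega=\{(x,y)\in X\times X:y\le f(x)\},\qquad u(x,y)=\sum_jv_j(f_j(x)-y^j).$$

Let the $v_j$ be $C^2$ on $\mathbb R$, with $v_j'>0>v_j''$, and suppose $v_j'+f_jv_j''\ge0$ on $X\times X$. Exponential utility with small enough curvature has these properties. In the variables $z^i=q_i(x^i)$,

$$u_{z^iy^j}=-\frac{v_j''e_{ij}f_j}{z^i}>0,\qquad u_{z^iz^k}=\sum_j\frac{e_{ij}e_{kj}f_j}{z^iz^k}\,(v_j'+f_jv_j'')\ge0\quad(i\ne k),$$

and the cross derivatives within $y$ vanish. So (U.1)–(U.3) hold with a positive matrix $A$, and $\tau<1$.

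## 3. The Ordering of Optimal Programs

In Sections 3, 4 and 5 the technology is unrestricted. Fix two optimal programs $\langle x_t\rangle$ and $\langle x_t'\rangle$, from any initial stocks, and put

$$P_t=(x_t-x_t')^+,\qquad M_t=(x_t'-x_t)^+.$$

These vectors are non-negative and have disjoint supports. Define

$$Q_t=P_t\Gamma M_t,\qquad S_t=P_tAM_{t+1}+M_tAP_{t+1}.\tag{3.1}$$

Thus $Q_t$ measures the failure of the two stocks to be ranked at date $t$, and $S_t$ measures how far the programs cross between $t$ and $t+1$. Finally, let

$$D_t=V(x_t\vee x_t')+V(x_t\wedge x_t')-V(x_t)-V(x_t').$$

### 3a. Some Preliminary Results

In the next two proofs we write $x,x',y,y'$ for $x_t,x_t',x_{t+1},x_{t+1}'$. The first is the usual proof that $V$ is supermodular, with the remainder retained.

**Lemma 3.1:** *For $t\ge0$, $D_t\ge Q_t+S_t+\delta D_{t+1}$, and $D_t\ge Q_t+S_t\ge0$.*

*Proof:* Expanding the quadratic terms in (U.2) gives

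$$u(x\vee x',y\vee y')+u(x\wedge x',y\wedge y')-u(x,y)-u(x',y')\ge Q_t+S_t.\tag{3.2}$$

Apply (2.2) to $(x\vee x',y\vee y')$ and $(x\wedge x',y\wedge y')$, and subtract the equalities that hold at $(x,y)$ and $(x',y')$. This proves the first assertion. Iterating it gives $D_t\ge\delta^kD_{t+k}$. Since $V$ is bounded, $D_t\ge0$ for every $t$, and the second assertion follows. ||

**Lemma 3.2:** *For $t\ge0$,*

$$\delta D_{t+1}+P_tAM_{t+1}\le M_tBM_{t+1},\tag{3.3}$$

$$\delta D_{t+1}+M_tAP_{t+1}\le P_tBP_{t+1}.\tag{3.4}$$

*Proof:* At $x$, the planner chooses $y$ although $y\vee y'$ is available. Together with the supermodularity of $u(x,\cdot)$, this gives

$$\delta[V(y\vee y')-V(y)]\le u(x,y)-u(x,y\vee y')\le u(x,y\wedge y')-u(x,y').$$

At $x'$, the planner chooses $y'$ although $y\wedge y'$ is available. So

$$\delta[V(y\wedge y')-V(y')]\le u(x',y')-u(x',y\wedge y').$$

Let $\varphi(z)=u(z,y')-u(z,y\wedge y')$. Adding the two inequalities,

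$$\delta D_{t+1}\le[\varphi(x')-\varphi(x\wedge x')]-[\varphi(x)-\varphi(x\wedge x')].$$

Each bracket has the form of the left side of (2.1). The relevant increments are $x'-x\wedge x'=M_t$, $x-x\wedge x'=P_t$ and $y'-y\wedge y'=M_{t+1}$. So the first bracket is at most $M_tBM_{t+1}$, and the second is at least $P_tAM_{t+1}$. This proves (3.3). Interchanging the programs proves (3.4). ||

**Lemma 3.3:** *Let $w_t=[(P_tBP_{t+1})(M_tBM_{t+1})]^{1/2}$. Then, for $t\ge0$,*

$$\delta D_{t+1}\le(1-\sigma)w_t,\tag{3.5}$$

$$S_t+\tfrac12(Q_t+Q_{t+1})\ge(2\sigma+\rho)w_t.\tag{3.6}$$

*Proof:* Put $p=P_tAM_{t+1}$ and $q=M_tAP_{t+1}$. Each of $pq$, $Q_tQ_{t+1}$ and $w_t^2$ is a linear combination of the products $P_t^iM_t^jP_{t+1}^kM_{t+1}^l$. The coefficients are $a_{il}a_{jk}$, $\gamma_{ij}\gamma_{kl}$ and $b_{ik}b_{jl}$, respectively. The products are non-negative, and they vanish if $i=j$ or $k=l$. By (2.3), therefore,

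$$pq\ge\sigma^2w_t^2,\qquad Q_tQ_{t+1}\ge\rho^2w_t^2.$$

Since $S_t=p+q$, the inequality of arithmetic and geometric means gives (3.6). Multiplying (3.3) by (3.4), and using $D_{t+1}\ge0$, we get

$$w_t^2\ge(\delta D_{t+1}+p)(\delta D_{t+1}+q)\ge(\delta D_{t+1}+\sqrt{pq})^2\ge(\delta D_{t+1}+\sigma w_t)^2.$$

This gives (3.5). ||

### 3b. Ordering and Aggregation

**Theorem 3.1 (Ordering):** *Suppose the technology is unrestricted and $\delta>\tau$. Let $\lambda=\tau/\delta$ and $C=2\bar bL^2/\delta$. Then any two optimal programs satisfy*

$$Q_t+S_t\le D_t\le C\lambda^{t-1}\quad\text{for }t\ge1,\tag{3.7}$$

*where $\lambda^0=1$.*

*Proof:* Let $E_t=D_t-\frac12Q_t$. By Lemma 3.1, $\frac12D_t\le E_t\le D_t$. Lemma 3.1 and (3.6) give

$$E_t\ge\tfrac12Q_t+S_t+\delta D_{t+1}\ge(2\sigma+\rho)w_t+\delta D_{t+1}-\tfrac12Q_{t+1}.$$

Multiply by $\tau$, and note from (2.3) that $\tau(2\sigma+\rho)=(1-\tau)(1-\sigma)$. Using (3.5), and then $\tau<\delta$, we obtain

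$$\tau E_t\ge(1-\tau)\delta D_{t+1}+\tau\delta D_{t+1}-\tfrac\tau2Q_{t+1}\ge\delta E_{t+1}.$$

Hence $D_t\le2E_t\le2\lambda^{t-1}D_1$. By (3.5), $D_1\le w_0/\delta\le\bar bL^2/\delta$. ||

**Corollary 3.1 (Aggregation):** *Suppose, in addition, that $\gamma=\min_{i\ne j}\gamma_{ij}>0$. Then any two optimal programs satisfy*

$$\sum_i|x_t^i-x_t'^{\,i}|\le|\kappa(x_t)-\kappa(x_t')|+2\,(C\lambda^{t-1}/\gamma)^{1/2}\quad\text{for }t\ge1.$$

*Proof:* Let $\mu=\min\{\kappa(P_t),\kappa(M_t)\}$. The left side equals $|\kappa(x_t)-\kappa(x_t')|+2\mu$, and $\gamma\mu^2\le Q_t$. ||

*Remarks:* (i) Under the hypotheses of the corollary, two optimally managed copies of an economy that reach the same total capital at a late date hold nearly the same amount of every good, whatever their histories. This gives a long-run justification for the aggregative model.

(ii) Stationarity has not been used. With dated value functions, the same proofs apply to a uniformly bounded sequence of utility functions satisfying (U.1)–(U.3) with common matrices.

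## 4. Stationary Optimal Programs

When the technology is unrestricted, $V(x)=\max_{y\in X}[u(x,y)+\delta V(y)]$, so $V$ is continuous. The set of optimal transitions is therefore closed, and so is $G$.

**Proposition 4.1:** *If the technology is unrestricted and $\delta>\tau$, then $G$ is a compact chain.*

*Proof:* Apply Theorem 3.1 to the constant programs from $z,z'\in G$. With $P=(z-z')^+$ and $M=(z'-z)^+$, we get $P\Gamma M+PAM+MAP=0$. By (2.4), $P=0$ or $M=0$. ||

The chain can be large, so we cannot expect all optimal programs to have the same limit.

**Example 4.1:** Let $X=[0,1]^2$, let $Z\subset[0,1]$ be non-empty and compact, and put

$$u(x,y)=-[\kappa(x)-\kappa(y)]^2-(x^1-x^2)^2-(y^1-y^2)^2-d(x^1,Z).$$

We may take $a_{ij}=b_{ij}=2$ and $\Gamma=0$, so that $\tau=0$. Since $u\le0$, each stock $(z,z)$ with $z\in Z$ is a stationary optimal stock.

## 5. Asymptotic Stability of Optimal Programs when the Technology is Unrestricted

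### 5a. Two Stability Theorems

We now compare an optimal program with its own translates in time, a device familiar from Aubry and Le Daeron (1983). Theorem 3.1 allows the translates to cross, but only by small amounts. The next lemma shows that this is enough.

**Lemma 5.1:** *Let $\langle\xi_t\rangle$ be a bounded real sequence, and let $\varepsilon_t\ge0$ satisfy $\sum\varepsilon_t<\infty$. If*

$$(\xi_s-\xi_t)^+(\xi_{t+1}-\xi_{s+1})^+\le\varepsilon_t^2\quad\text{for all }s>t\ge1,$$

*then $\xi_t$ converges.*

*Proof:* Otherwise there are numbers $p,q$ with $\liminf\xi_t<p<q<\limsup\xi_t$. Let $\pi_t$ be the point of $[p,q]$ nearest to $\xi_t$.

Suppose $\pi_{t+1}-\pi_t=2r>0$ for some $t\ge1$, and put $c=\pi_t+r$. Then $\xi_t\le c-r$ and $\xi_{t+1}\ge c+r$. Since $p<c<q$, there is $s>t$ with $\xi_s\ge c\ge\xi_{s+1}$. The hypothesis then gives $r\le\varepsilon_t$.

So the bounded sequence $\pi_t$ has summable positive increments, and it converges. But it takes each of the values $p$ and $q$ infinitely often, a contradiction. ||

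**Theorem 5.1:** *Suppose the technology is unrestricted, $\delta>\tau$, and $a_{ii}>0$ for every $i$. Then every optimal program converges to a stationary optimal stock.*

*Proof:* Let $\langle x_t\rangle$ be optimal, and let $s>t\ge1$. The program $x_k'=x_{k+s-t}$ is also optimal. Since $S_t\ge a_{ii}M_t^iP_{t+1}^i$, inequality (3.7) yields

$$a_{ii}\,(x_s^i-x_t^i)^+(x_{t+1}^i-x_{s+1}^i)^+\le C\lambda^{t-1}.$$

By Lemma 5.1, every coordinate converges. Let $z=\lim x_t$. Then

$$V(x_t)=\sum_{k\ge0}\delta^ku(x_{t+k},x_{t+k+1})\to u(z,z)/(1-\delta).$$

Also $V(x_t)\ge u(x_t,z)+\delta V(z)$, because $(x_t,z)$ is feasible. Taking limits gives $V(z)\le u(z,z)/(1-\delta)$. So the constant program from $z$ is optimal. ||

The condition $a_{ii}>0$ cannot be dropped. For $u(x,y)=-(x^1-x^2)^2$ on $X=[0,1]^2$, every sequence with $x_t^1=x_t^2$ is optimal, although $\tau$ can be made arbitrarily small by the choice of $B$. Without the condition, we obtain the counterpart of Theorem 6.1 of Mitra and Ray (1984). The next lemma is their Lemma 6.1 in the present setting.

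**Lemma 5.2:** *If $(x,y)$ and $(x',y')$ are optimal transitions with $x\le x'$ and $y\ge y'$, then $(x,y')$ and $(x',y)$ are optimal transitions.*

*Proof:* Supermodularity gives $u(x,y')+u(x',y)\ge u(x,y)+u(x',y')$. Hence

$$[u(x,y')+\delta V(y')]+[u(x',y)+\delta V(y)]\ge V(x)+V(x').$$

So (2.2) holds with equality for both transitions. ||

**Theorem 5.2:** *Suppose the technology is unrestricted and $\delta>\tau$. Then $G$ is non-empty, and $d(x_t,G)\to0$ along every optimal program.*

*Proof:* If $\sigma>0$, Theorem 5.1 applies. Otherwise $\rho>0$, so $\gamma_{ij}>0$ for $i\ne j$. Let $\omega$ be the compact set of limit points of $\langle x_t\rangle$. It suffices to show that $\omega\subset G$.

Applying (3.7) to translates gives $(x_t-x_s)^+\Gamma(x_s-x_t)^+\le C\lambda^{t-1}$ for $s>t\ge1$. Passing to limits shows that $\omega$ is a chain. Its points are therefore ranked by $\kappa$.

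Let $z\in\omega$. By taking subsequences, we find $z_-,z_+\in\omega$ such that $(z_-,z)$ and $(z,z_+)$ are optimal transitions. If $z_+=z$, we are done. Suppose $\kappa(z_+)>\kappa(z)$; the other case follows by reversing all inequalities.

For each $c$ strictly between $\kappa(z)$ and $\kappa(z_+)$, there are infinitely many $t$ with $\kappa(x_t)\ge c\ge\kappa(x_{t+1})$. Take a limit along such dates, and then a limit as $c\downarrow\kappa(z)$. This produces an optimal transition $(x,y)\in\omega\times\omega$ with $x\ge z\ge y$. By Lemma 5.2, applied to $(z,z_+)$ and $(x,y)$, the transition $(z,y)$ is optimal.

If $z_-\le z$, apply Lemma 5.2 to $(z_-,z)$ and $(z,y)$. If $z_-\ge z$, apply it to $(z,z_+)$ and $(z_-,z)$. In either case $(z,z)$ is optimal, so $z\in G$. ||

### 5b. Exactness of the Critical Discount Factor

**Example 5.1:** Let $0\le\alpha<\beta$ and $\gamma\ge0$. Measure stocks as deviations from a reference level, with $X=[-1,1]^2$ and $\Omega=X\times X$. Put

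$$u(x,y)=\alpha(x^1y^1+x^2y^2)+\beta(x^1y^2+x^2y^1)+\gamma x^1x^2.$$

The assumptions hold with $a_{ij}=\alpha$, $b_{ij}=\beta$ and $\gamma_{12}=\gamma$, so $\tau=(\beta-\alpha)/(\beta+\alpha+\gamma)$. Write $e=(1,-1)$.

**Proposition 5.1:** *In Example 5.1, if $\delta\le\tau$, the program $(e,-e,e,-e,\dots)$ is optimal, and neither $e$ nor $-e$ belongs to $G$. If $\delta<\tau$, every optimal program from a stock sufficiently near $e$ follows this cycle from date 1 onward.*

*Proof:* The function $V$ is a supremum of functions that are affine in each coordinate, so it is convex in each coordinate. Hence $y\mapsto u(x,y)+\delta V(y)$ is bounded above by the bilinear interpolation of its values at the four corners of $X$. In particular, it is maximized at a corner. So $V$, restricted to the corners, is the unique solution of the Bellman equation on these four points.

We claim that this solution takes the value $V_+$ at $\pm(1,1)$ and the value $V_-$ at $\pm e$, where

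$$V_+=\frac{2\beta+2\alpha+\gamma}{1-\delta},\qquad V_-=\frac{2\beta-2\alpha-\gamma}{1-\delta}.$$

At $\pm(1,1)$, standing still gives both the largest current utility and the largest continuation value, and yields $V_+$. At $e$, we have $u(e,y)=-\gamma+(\beta-\alpha)(y^2-y^1)$. Moving to $-e$ yields $V_-$, and standing still yields $V_--4(\beta-\alpha)$. Moving to $\pm(1,1)$ yields

$$-\gamma+\delta V_+=V_--\frac{2(\alpha+\beta+\gamma)(\tau-\delta)}{1-\delta}.$$

The case of $-e$ is symmetric. For $\delta\le\tau$, this proves the claim and the first assertion.

If $\delta<\tau$, then $-e$ is strictly the best corner at $e$, and so also at all nearby stocks. By the interpolation bound, it is then the only maximizer in $X$. The same holds with $e$ and $-e$ interchanged. ||

*Remarks:* (i) Every pair $(\sigma,\rho)$ with $\sigma<1$ occurs in this example. So no smaller function of $\sigma$ and $\rho$ can replace $\tau$ in Theorem 5.2, nor, when $\sigma>0$, in Theorem 5.1. A particular economy may of course be stable at lower discount factors.

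(ii) If $\alpha$ and $\beta$ are interchanged in $u$, the same computation shows that both $e$ and $-e$ are stationary optimal stocks when $\delta\le\tau$. So the threshold is also exact for Proposition 4.1.

## 6. A General Stability Result for Arbitrary Feasible Sets

We now allow any technology $\Omega$ as in Section 2a. The value function need no longer be continuous or supermodular.

Call $g$ a *golden rule* if it maximizes $u(x,x)$ over $X$, and let $R$ be the compact set of golden rules. We assume:

(F) *For every $g\in R$, the point $(g,g)$ is interior to $\Omega$, relative to $X\times X$.*

In Example 2.2, (F) holds if each golden rule affords positive consumption of every good. For $N\ge1$, let $X(N)$ be the set of stocks from which some feasible program reaches $R$ within $N$ periods.

We shall show that, for $\delta$ near one, optimal programs from $X(N)$ eventually move only in small steps near $R$. The comparisons made in Section 3 then become available again.

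Subtracting a constant from $u$, we may suppose that $u(g,g)=0$ on $R$. For $r>0$ put

$$U_r=\{(x,y)\in X\times X:\ \|x-g\|<r\text{ and }\|y-g\|<r\text{ for some }g\in R\}.$$

By (F) and compactness, we can fix $\eta>0$ with $U_\eta\subset\Omega$. In the three lemmas below we assume (F), $\tau<1$, and $a_{ii}>0$ for all $i$.

The first lemma combines the rearrangement inequality of Lorentz (1953) with a standard construction from the undiscounted theory (compare Leizarowitz (1985)).

**Lemma 6.1:** (i) *$R$ is a chain.* (ii) *There is a continuous function $h:X\to\mathbb R$, with $\min h=0$, such that*

$$\ell(x,y)=h(y)-h(x)-u(x,y)$$

*is non-negative on $X\times X$ and vanishes only at the points $(g,g)$ with $g\in R$.*

*Proof:* (i) Inequality (3.2) does not depend on optimality. Apply it to $(g,g)$ and $(g',g')$, where $g,g'\in R$. Its left side is at most zero, so $g$ and $g'$ are ranked, by (2.4).

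(ii) Let $a=\min_ia_{ii}$ and $\tilde u(x,y)=u(x,y)+\frac a2\sum_i(x^i-y^i)^2$. This function is supermodular, by (U.2).

Take any points $x_0,\dots,x_T$ of $X$ with $x_T=x_0$, and consider the $T$ vectors $(x_t,x_{t+1})$. Replacing two of them by their meet and join does not lower the sum of $\tilde u$. Performing such replacements in the fixed order of a bubble sort arranges all $2n$ coordinates in increasing order at once. Coordinates $i$ and $n+i$ take the same values with the same multiplicities, so each resulting vector has the form $(z,z)$. Since $\tilde u(z,z)\le0$,

$$\sum_{t<T}\tilde u(x_t,x_{t+1})\le0.\tag{6.1}$$

Let $h(y)$ be the supremum of $\sum_{t<T}\tilde u(x_t,x_{t+1})$ over all $T\ge1$ and all sequences in $X$ with $x_T=y$. Any such sequence can be closed by one more step, so $h$ is finite, by (6.1). It is continuous, being the supremum of an equicontinuous family. By construction, $h(y)\ge h(x)+\tilde u(x,y)$. Therefore $\ell(x,y)\ge\frac a2\sum_i(x^i-y^i)^2$, while $\ell(x,x)=-u(x,x)$. Subtracting $\min h$ from $h$ completes the proof. ||

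The next lemma must exclude rare but recurrent excursions among the golden rules. Its covering argument adapts an idea from Mather's (2003) study of the quotient Aubry set.

**Lemma 6.2:** *Given $N\ge1$ and $\varepsilon>0$, there is $\delta_0<1$ such that, for $\delta>\delta_0$, every optimal program from $X(N)$ satisfies $(x_t,x_{t+1})\in U_\varepsilon$ for all large $t$.*

*Proof:* We may suppose that $U_\varepsilon\ne X\times X$. Let $c>0$ be the minimum of $\ell$ outside $U_\varepsilon$. Put $\bar u=\max|u|$, $\bar h=\max h$ and $K=2[(N+1)\bar u+\bar h]$.

*Step 1: Choice of constants.* Choose an integer $m$ with $L/m<\eta/2$ and $\bar bL^2/m<c/8$. Cover the chain $R$ by at most $m$ non-empty compact subsets $R_j$, on each of which $\kappa$ varies by at most $L/m$. For $g\le g'$ in $R_j$, (2.1) gives

$$\ell(g,g')+\ell(g',g)=u(g',g')-u(g',g)-u(g,g')+u(g,g)\le\bar bL^2/m^2<c/(8m).$$

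Choose $\varepsilon'>0$, at most $\min(\varepsilon,\eta/2)$, so small that the sets $W_j=\{x\in X:d(x,R_j)<\varepsilon'\}$ satisfy $\ell\le c/(8m)$ on $W_j\times W_j$. Note that $W_j\times W_j\subset U_\eta$.

Let $c'>0$ be the minimum of $\ell$ outside $U_{\varepsilon'}$. Choose $\delta_0\in[\frac12,1)$ with

$$(1-\delta_0)K\le c'/2,\qquad(1-\delta_0)\bar h\le c/(8m).$$

Fix $\delta>\delta_0$ and put $\Psi=V+h$. Then (2.2) can be written

$$\Psi(y)-\Psi(x)\le\ell(x,y)+(1-\delta)V(y)\quad\text{for }(x,y)\in\Omega,\tag{6.2}$$

with equality for optimal transitions.

*Step 2: The values of $\Psi$ near $R$.* Since $u(x,y)\le h(y)-h(x)$, every feasible program has

$$\sum_{t\ge0}\delta^tu(x_t,x_{t+1})\le-h(x_0)+(1-\delta)\sum_{t\ge0}\delta^th(x_{t+1})\le\bar h.$$

So $V\le\bar h$. By (6.2), $\Psi(y)-\Psi(x)\le c/(4m)$ for all $x,y\in W_j$. Hence $\Psi(W_j)$ lies in an interval $I_j$ of length at most $c/(4m)$. The union $I$ of these intervals has Lebesgue measure at most $c/4$.

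*Step 3: The growth of $\Psi$ elsewhere.* Let $\langle x_t\rangle$ be optimal, with $x_0\in X(N)$. We show by induction that $\Psi(x_t)\ge-N\bar u$ for all $t$, and that

$$\Psi(x_{t+1})-\Psi(x_t)\ge\tfrac12\ell(x_t,x_{t+1})\quad\text{whenever }(x_t,x_{t+1})\notin U_{\varepsilon'}.\tag{6.3}$$

The lower bound holds at $t=0$, since one can go to $R$ and remain there. Suppose it holds at $t$. Then

$$\delta V(x_{t+1})=V(x_t)-u(x_t,x_{t+1})\ge-(N+1)\bar u-\bar h,$$

so $V(x_{t+1})\ge-K$.

If $(x_t,x_{t+1})\notin U_{\varepsilon'}$, then $(1-\delta)K\le\frac12\ell(x_t,x_{t+1})$. Equality in (6.2) now gives (6.3), and with it the lower bound at $t+1$. If $(x_t,x_{t+1})\in U_{\varepsilon'}$, then $(x_{t+1},g)\in U_\eta$ for some $g\in R$, so $\Psi(x_{t+1})\ge V(x_{t+1})\ge-\bar u$. This completes the induction.

*Step 4: Conclusion.* Let $\theta_t$ be the Lebesgue measure of $[-N\bar u,\Psi(x_t)]\setminus I$. This sequence is bounded.

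If $(x_t,x_{t+1})\in U_{\varepsilon'}$, both stocks lie in one set $W_j$, and $\theta_{t+1}=\theta_t$ by Step 2. Otherwise $\theta_{t+1}\ge\theta_t$, by (6.3). Finally, if $(x_t,x_{t+1})\notin U_\varepsilon$, then $\Psi$ rises by at least $c/2$, so $\theta_{t+1}\ge\theta_t+c/4$. This can happen only finitely often. ||

**Lemma 6.3:** *Let $0<\varepsilon\le\eta/8$ and $2n\varepsilon\bar bL\le\underline b\eta^2/16$. Then Lemmas 3.1 and 3.2 hold for any two optimal programs all of whose transitions lie in $U_\varepsilon$.*

*Proof:* Fix $t$ and use the notation of Section 3a. Let $x,y$ be within $\varepsilon$ of $g\in R$, and let $x',y'$ be within $\varepsilon$ of $g'\in R$. Since $R$ is a chain and the assertions are symmetric in the two programs, we may suppose that $g\ge g'$.

Then $x\vee x'$ and $y\vee y'$ are within $\varepsilon$ of $g$, while $x\wedge x'$ and $y\wedge y'$ are within $\varepsilon$ of $g'$. So the transitions

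$$(x\vee x',y\vee y'),\quad(x\wedge x',y\wedge y'),\quad(x,y\vee y'),\quad(x',y\wedge y')$$

are feasible. These are the only transitions whose feasibility was used to prove Lemma 3.1 and (3.3). Both results therefore hold.

It remains to prove (3.4). If $\|g-g'\|\le\eta/2$, then $(x',y\vee y')$ and $(x,y\wedge y')$ belong to $U_\eta$, and the earlier proof applies. Otherwise $g^i-g'^{\,i}>\eta/2$ for some $i$, so $P_t^i$ and $P_{t+1}^i$ are both at least $\eta/4$. Every coordinate of $M_t$ is at most $2\varepsilon$. Using (3.3), we get

$$\delta D_{t+1}+M_tAP_{t+1}\le M_tB(M_{t+1}+P_{t+1})\le2n\varepsilon\bar bL\le\underline b\eta^2/16\le P_tBP_{t+1}.\quad||$$

**Theorem 6.1:** *Let $\Omega$ be any technology satisfying* (F). *Suppose that $\tau<1$ and $a_{ii}>0$ for every $i$. Then for each $N\ge1$ there is $\delta_N<1$ such that, for every $\delta\in(\delta_N,1)$, every optimal program from $X(N)$ converges to a stationary optimal stock.*

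*Proof:* Take $\varepsilon$ as in Lemma 6.3 and $\delta_0$ as in Lemma 6.2, and put $\delta_N=\max(\delta_0,\tau)$. Let $\delta>\delta_N$, and let $\langle x_t\rangle$ be optimal from $X(N)$.

By Lemma 6.2, after deleting finitely many terms we have an optimal program with all its transitions in $U_\varepsilon$. The same is true of its translates. Lemma 3.3 and Theorem 3.1 used feasibility only through Lemmas 3.1 and 3.2. So, by Lemma 6.3, the bound (3.7) holds for this program and each of its translates. As in the proof of Theorem 5.1, $x_t$ converges to some $z$.

The point $(z,z)$ lies in the closure of $U_\varepsilon$, and hence in the relatively open set $U_\eta$. So $(z,z)$ is feasible, and so is $(x_t,z)$ for large $t$. The last part of the proof of Theorem 5.1 now shows that $z\in G$. ||

*Remark:* Theorem 6.1 has the form of Scheinkman's (1976) theorem, in that it gives exact convergence at every discount factor near one. Complementarity here replaces the concavity and smoothness of utility and the convexity of the technology. Optimal programs and golden rules need not be unique, and the limit may depend on the program.

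## References

R. Amir (1996): Sensitivity Analysis of Multisector Optimal Economic Dynamics, Journal of Mathematical Economics *25*, pp. 123–141.

S. Aubry and P. Y. Le Daeron (1983): The Discrete Frenkel–Kontorova Model and its Extensions I, Physica D *8*, pp. 381–422.

G. Birkhoff (1957): Extensions of Jentzsch's Theorem, Transactions of the American Mathematical Society *85*, pp. 219–227.

M. Boldrin and L. Montrucchio (1988): Acyclicity and Stability of Intertemporal Optimization Models, International Economic Review *29*, pp. 137–146.

M. Boldrin and L. Montrucchio (1995): Acyclicity and Dynamic Stability: Generalizations and Applications, Journal of Economic Theory *65*, pp. 303–326.

W. A. Brock and J. A. Scheinkman (1976): Global Asymptotic Stability of Optimal Control Systems with Applications to the Theory of Economic Growth, Journal of Economic Theory *12*, pp. 164–190.

D. Cass and K. Shell (1976): The Structure and Stability of Competitive Dynamical Systems, Journal of Economic Theory *12*, pp. 31–70.

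W. D. Dechert and K. Nishimura (1983): A Complete Characterization of Optimal Growth Paths in an Aggregated Model with a Non-Concave Production Function, Journal of Economic Theory *31*, pp. 332–354.

L. Grüne and L. Krügel (2021): Local Turnpike Analysis Using Local Dissipativity for Discrete Time Discounted Optimal Control, arXiv:2101.11295.

H. A. Hopenhayn and E. C. Prescott (1992): Stochastic Monotonicity and Stationary Distributions for Dynamic Economies, Econometrica *60*, pp. 1387–1406.

T. Kamihigashi and S. Roy (2007): A Nonsmooth, Nonconvex Model of Optimal Growth, Journal of Economic Theory *132*, pp. 435–460.

A. Leizarowitz (1985): Infinite Horizon Autonomous Systems with Unbounded Cost, Applied Mathematics and Optimization *13*, pp. 19–43.

G. G. Lorentz (1953): An Inequality for Rearrangements, American Mathematical Monthly *60*, pp. 176–179.

J. N. Mather (2003): Total Disconnectedness of the Quotient Aubry Set in Low Dimensions, Communications on Pure and Applied Mathematics *56*, pp. 1178–1183.

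L. W. McKenzie (1986): Optimal Economic Growth, Turnpike Theorems and Comparative Dynamics, *in:* K. J. Arrow and M. D. Intriligator (eds.): Handbook of Mathematical Economics, Vol. III, Amsterdam, pp. 1281–1355.

T. Mitra (1992): On the Existence of a Stationary Optimal Stock for a Multi-Sector Economy with Nonconvex Technology, *in:* M. Majumdar (ed.): Equilibrium and Dynamics: Essays in Honour of David Gale, London, Chapter 10.

T. Mitra and K. Nishimura (2005): Intertemporal Complementarity and Optimality: A Study of a Two-Dimensional Dynamical System, International Economic Review *46*, pp. 93–131.

T. Mitra and D. Ray (1984): Dynamic Optimization on a Non-Convex Feasible Set: Some General Results for Non-Smooth Technologies, Zeitschrift für Nationalökonomie *44*, pp. 151–175.

J. A. Scheinkman (1976): On Optimal Steady States of n-Sector Growth Models when Utility is Discounted, Journal of Economic Theory *12*, pp. 11–30.

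E. D. Sontag (2026): Some Intuition for Why Cooperative Systems "Look 1-Dimensional" and 2-Cooperative Systems "Look 2-Dimensional", arXiv:2607.27176.

D. M. Topkis (1978): Minimizing a Submodular Function on a Lattice, Operations Research *26*, pp. 305–321.
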